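# A short proof of the growth factor bounds for block LU factorization with panel rank revealing pivoting and its communication avoiding version

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khabou, Demmel, Grigori and Gu bounded the growth factor of LU factorization with panel rank revealing pivoting (LU_PRRP) by $(1+\tau b)^{n/b}$, and that of its communication avoiding version (CALU_PRRP) by $(1+\tau b)^{(n/b)(H+1)-1}$. Here $n$ is the number of columns, the panel size $b$ divides $n$, $\tau>1$ is the threshold of the strong rank revealing QR factorization, and $H$ is the height of the reduction tree. We treat both algorithms by one argument of a few lines. In exact arithmetic and for a matrix of full column rank, it bounds the growth factor of the block factorization by the smaller quantity $(1+(\tau b)^{H+1})^{n/b-1}$, with $H=0$ for LU_PRRP. It needs no auxiliary matrix and allows rank deficient blocks in the tree.

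Factoring the diagonal blocks by partial pivoting costs a further factor of at most $2^{b-1}$. We show that the earlier bounds absorb this factor when $n/b$ exceeds an explicit threshold, provided that, for LU_PRRP, the QR factorization always swaps on an entry of largest modulus. Examples show that neither condition can simply be dropped.

**Key-words:** LU factorization, growth factor, tournament pivoting, strong rank revealing QR factorization

## 1 Introduction

Most dense linear systems are solved through an LU factorization, and the accuracy of the solution depends on how much the entries grow during the elimination. For Gaussian elimination with partial pivoting (GEPP) the growth factor can reach $2^{n-1}$ [12]. GEPP also needs a separate pivot search for each column, which is expensive on a parallel machine. Tournament pivoting [7] instead chooses the pivots of a whole panel of $b$ columns in one pass through a reduction tree, but its growth factor bound is weaker.

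Khabou, Demmel, Grigori and Gu [10] proposed to select the pivot rows by the strong rank revealing QR (RRQR) factorization of Gu and Eisenstat [8], with a threshold $\tau>1$. Their LU_PRRP algorithm applies it to the whole panel. Their CALU_PRRP algorithm applies it at each node of a tree of height $H$. With $N=n/b$ panels, their main result bounds the two growth factors by

$$
(1+\tau b)^{N}\qquad\text{and}\qquad(1+\tau b)^{N(H+1)-1}.\tag{1}
$$

The journal version states the first bound for the block factorization, with exponent $N-1$. Our references to sections and proofs of [10] are to the arXiv version.

The first bound comes from the triangle inequality, and the second is obtained by a reduction to the first [10, Section 3.2]. For each eliminated row, the candidate blocks on its path to the root are assembled into a bordered block bidiagonal matrix. A block LU factorization of this matrix is written down, and a telescoping product of inverses shows that it reproduces the updated row. The candidate blocks are assumed to be invertible. For singular blocks, and for the extension of the equivalence to the whole factorization, the reader is sent to [7].

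In the first part of this paper we remove this reduction. We work throughout in exact arithmetic, with a matrix of full column rank and with $b$ dividing $n$. We prove that the growth factor $g_B$ of the block factorization satisfies

$$
g_B\le\bigl(1+(\tau b)^{H+1}\bigr)^{N-1}\tag{2}
$$

for every reduction tree of height at most $H$. This implies both bounds in (1) for the block factorization, as well as the exponent $N-1$ of the journal version.

The proof fixes a vector $x$ and attaches to each row $p$ of the panel the single number $|px|$. At any node, the largest of these numbers drops by a factor of at most $\tau b$. No candidate block is inverted, so singular blocks need no special treatment. For $H=0$ this is the same triangle inequality as in [10]. The simplification is that the tournament needs no second argument.

The ingredients are known in other settings. The rows selected at a node form an approximate barycentric spanner in the sense of Awerbuch and Kleinberg [2]. Our estimate for one node is closest to the lemma of Indyk, Mahabadi, Oveis Gharan and Rezaei on directional heights [9, Lemma 4.1]. That such losses multiply along a tree is familiar from coresets [1].

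Matrix analyses of the tree are also available. Demmel, Grigori, Gu and Xiang [3] carry bounds on triangular factors through each merge, for the harder problem of revealing the rank, and this approach is applied to low rank LU factorization in [6]. Products of interpolation matrices, one for each level, appear in the work of Martinsson [11]. Our argument needs neither the triangular factors nor these products.

In the second part we consider the full factorization, in which the diagonal blocks are factored by GEPP. In [10, Section 2.2] the resulting growth is neglected because $b\ll n$. We prove that the bounds (1) do hold for the full factorization in the following cases:

$$
\begin{aligned}
&\text{(a)}\quad H\ge1\ \text{ and }\ N-1\ge \frac{\tau b\,(b-1)}{H};\\
&\text{(b)}\quad H=0,\ \text{ the swaps are greedy, and }\ N-1\ge\frac{(1+\tau b)(b-1)}{\tau-1}.
\end{aligned}\tag{3}
$$

Here *greedy* means that strong RRQR always swaps on an entry of largest modulus. Some such conditions are necessary, because the unrestricted statement is false for the full factorization. For $b=64$ and $\tau=2$, the first bound in (1) fails for every multiple $n$ of $64$ up to $300{,}000$. If arbitrary swaps are allowed, it fails for every multiple of $64$.

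Section 2 describes the algorithms and proves (2). Section 3 treats the full factorization, and Section 4 concludes. Appendix A proves the properties of strong RRQR that we use, and Appendix B contains the example with arbitrary swaps. No result of [10] is used.

## 2 The block factorization

In this section we describe LU_PRRP and CALU_PRRP as one algorithm and bound its growth factor. The matrix $A$ is real or complex, of size $m\times n$ and rank $n=Nb$, with $b\ge2$. We write $\|\cdot\|$ for the largest modulus of an entry of a vector or matrix.

### 2.1 The algebra

Let $X=A(:,1:b)$ be the first panel. Each of its rows is assigned to a node of a rooted tree of height at most $H$. The rows that *enter* a node are those assigned to it and those selected by its children. LU_PRRP uses a tree with one node. CALU_PRRP may use any tree, and the tree may change from panel to panel.

If the rows entering a node have rank $r\le b$, strong RRQR selects $r$ of them, $p_1,\dots,p_r$, such that every entering row $p$ can be written as

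$$
p=\sum_{j=1}^r w_jp_j,\qquad \sum_{j=1}^r|w_j|\le\mu,\tag{4}
$$

with $\mu=\tau b$. Indeed, the inequalities $|w_j|\le\tau$ are its stopping criterion (see Appendix A). We keep the letter $\mu$ because the argument works for any $\mu\ge1$ for which (4) holds.

The rows selected at the root form the pivot block $A_{11}$. They are moved to the top, and the trailing matrix is updated:

$$
\Pi^TA=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},
\qquad S=A_{22}-A_{21}A_{11}^{-1}A_{12}.
$$

We will see that $A_{11}$ is square and invertible. The Schur complement $S$ then has full column rank, and the algorithm continues on $S$. This produces the active matrices $A^{(0)}=A,\ A^{(1)}=S,\ \dots,\ A^{(N-1)}$. The growth factor of the block factorization is

$$
g_B=\max_k\|A^{(k)}\|\,/\,\|A\|.
$$

### 2.2 Numerical stability

Fix a column vector $x$ of length $b$. We claim that every row $p$ entering a node at distance $d$ from the root satisfies

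$$
|px|\le\mu^{d+1}\|A_{11}x\|.
$$

We use induction on $d$. The rows $p_j$ selected at the node are rows of $A_{11}$ if $d=0$, and they enter the parent node if $d>0$. In both cases $|p_jx|\le\mu^d\|A_{11}x\|$, and (4) gives the claim. Every row of the panel enters some node, so

$$
\|Xx\|\le\mu^{H+1}\|A_{11}x\|\qquad\text{for all }x.\tag{5}
$$

Since $X$ has rank $b$, (5) shows that $A_{11}$ has trivial kernel. It has at most $b$ rows, so it is square and invertible.

Now let $u$ and $v$ be corresponding columns of $A_{12}$ and $A_{22}$. The corresponding column of $S$ is $v-A_{21}x$, where $A_{11}x=u$. By (5), its norm is at most $\|v\|+\mu^{H+1}\|u\|$. Hence

$$
\|S\|\le(1+\mu^{H+1})\,\|A\|,\tag{6}
$$

and the $N-1$ updates give

$$
g_B\le(1+\mu^{H+1})^{N-1}.\tag{7}
$$

With $\mu=\tau b$ this is (2), and the proof is complete. $\square$

The bounds (1) for $g_B$ follow from $1+(\tau b)^{H+1}\le(1+\tau b)^{H+1}$ and $(N-1)(H+1)\le N(H+1)-1$. Inequality (6) holds for any number of trailing columns, so it also gives the bounds in [10] for matrices of size $m\times(b+1)$. Table 1 collects the results.

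**Table 1.** Upper bounds on the growth factor of the block factorization.

| | Bound in [10] | Bound from (6) and (7) |
|---|---|---|
| LU_PRRP, one panel | $1+\tau b$ | $1+\tau b$ |
| CALU_PRRP, one panel | $(1+\tau b)^{H+1}$ | $1+(\tau b)^{H+1}$ |
| LU_PRRP, $N$ panels | $(1+\tau b)^{N}$ | $(1+\tau b)^{N-1}$ |
| CALU_PRRP, $N$ panels | $(1+\tau b)^{N(H+1)-1}$ | $(1+(\tau b)^{H+1})^{N-1}$ |

## 3 The full factorization

In this section we account for the diagonal blocks. To obtain triangular factors, the algorithms apply GEPP to each $A_{11}$ and perform the same row operations on $A_{12}$. The growth factor $g_W$ of the full factorization counts the entries formed by these operations as well as those of the active matrices.

### 3.1 Numerical stability

Each block row $[A_{11}\ A_{12}]$ undergoes $b-1$ elimination steps. The multipliers have modulus at most $1$, so each step at most doubles the largest entry. These steps do not affect $S$, so the loss occurs only once:

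$$
g_W\le2^{b-1}g_B\le2^{b-1}(1+\mu^{H+1})^{N-1}.\tag{8}
$$

This holds for every $N$. It is at most the GEPP bound $2^{n-1}$ whenever $1+\mu^{H+1}\le2^b$.

We now show that (8) implies (1) under the conditions (3). Put $t=\tau b$, and recall that $1+s\ge2^s$ for $0\le s\le1$.

In case (a), take $\mu=t$ and $\sigma=H/t$. Then

$$
(1+t)^{H+1}=(1+1/t)^H\,(t^H+t^{H+1})\ge2^{\sigma}(1+\mu^{H+1}).
$$

In case (b), Appendix A shows that (4) holds with $\mu=1+\tau(b-1)$. Take $\sigma=(\tau-1)/(1+t)$. Then

$$
1+t=(1+\mu)+(\tau-1)\ge(1+\sigma)(1+\mu)\ge2^{\sigma}(1+\mu).
$$

In both cases (3) says that $\sigma(N-1)\ge b-1$. Therefore (8) gives

$$
g_W\le(1+\tau b)^{(N-1)(H+1)},
$$

which is at most the corresponding bound in (1).

### 3.2 Pathological matrices

We show here that a lower bound on $N$ is needed. Fix $0<\theta<1$. Let $T$ be the $b\times b$ matrix with ones on the diagonal and in the last column, $-\theta$ below the diagonal, and zeros elsewhere. This is Wilkinson's example [12] with the ties removed. However its rows are permuted, GEPP takes them in their original order, and the last entry of row $j$ becomes $(1+\theta)^{j-1}$.

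Thus $\operatorname{diag}(I,T)$ has $g_W\ge(1+\theta)^{b-1}$ for any tree. For fixed $N$, $H$ and $\tau$, this exceeds both bounds in (1) when $b$ is large.

For LU_PRRP the failure persists up to very large $N$. Let $K$ be the $b\times b$ matrix with rows

$$
k_1=e_1,\qquad k_j=e_j-\theta e_{j-1}\quad(2\le j\le b),
$$

where the $e_j$ are the unit row vectors. Let $D=\operatorname{diag}(\delta,\delta^2,\dots,\delta^b)$, with $\delta>0$ small. The grading controls the pivot order, as in Kahan's example [5]:

> $(*)$ Suppose that a panel consists, in any order, of the rows of $KD$ and of rows $uD$, where the vectors $u$ are fixed and $\|u\|<1$. For small $\delta$, QR with column pivoting on the transposed panel selects the rows of $KD$.

Indeed, $k_1D,\dots,k_{j-1}D$ span the same space as $e_1,\dots,e_{j-1}$. The distance of any row $uD$ from this space is $\delta^j(|u_j|+O(\delta))$. Among the remaining rows, $k_jD$ is therefore strictly the farthest.

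Let $1<\tau\le2$, and let $c=\theta(\tau,\dots,\tau,1)$ be a row vector of length $b$. Each entry of $cK$ is one of $\tau\theta(1-\theta)$, $\theta(\tau-\theta)$ and $\theta$, so $\|cK\|<1$. Form the $n\times n$ block lower triangular matrix with diagonal blocks $KD,\dots,KD,T$, in which every row of every block below the diagonal is $-cKD$. Fill its last column with ones and call the result $A$. Then $\|A\|=1$.

By $(*)$, in each of the first $N-1$ panels the diagonal block is selected. Every other row has coefficient vector $-c$, and $\|c\|<\tau$, so there is no swap. To the right of the panel, the pivot rows vanish outside the last column. Each update therefore changes only that column, and multiplies it by $1+\sum_jc_j$.

The last active matrix is thus $T$ with its last column scaled by a positive number, up to the order of its rows. Hence $A$ is nonsingular and

$$
g_W=(1+\theta)^{b-1}\bigl(1+\theta(1+\tau(b-1))\bigr)^{N-1}
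\ \longrightarrow\ 2^{b-1}\bigl(2+\tau(b-1)\bigr)^{N-1}\qquad(\theta\to1).
$$

The limit is the bound (8) with $H=0$ and $\mu=1+\tau(b-1)$. That bound is therefore sharp for LU_PRRP with greedy swaps and $1<\tau\le2$.

For $b=64$ and $\tau=2$ the limit is $2^{56}\,128^N$, while $129^N<e^{N/128}\,128^N$. Since $4900/128<56\ln2$, the first bound in (1) fails for the full factorization for all $N\le4900$. By (3), it holds with greedy swaps for all $N\ge8128$.

## 4 Conclusions

The growth factor bounds for block LU_PRRP and block CALU_PRRP both follow from inequality (5): a vector in the range of the panel is at most $(\tau b)^{H+1}$ times as large as its restriction to the pivot rows. The proof is a short induction along the tree. It covers rank deficient candidate blocks and improves the bound for CALU_PRRP.

For the full factorization, the bound valid for all $N$ is (8), and the bounds (1) hold under the conditions (3). We have not determined whether (2) is sharp for $H\ge1$.

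## Appendix A

We recall the form of strong RRQR used in [10] and verify (4) by the standard volume argument [8, 4]. Let the rows entering a node form a matrix $Y$ of rank $r\le b$. If $r=0$, nothing is selected and (4) is trivial.

Otherwise, QR with column pivoting on $Y^T$ chooses $r$ rows in turn, each as far as possible from the span of the earlier ones. These rows $p_1,\dots,p_r$ are a basis of the row space, so row $i$ of $Y$ equals $\sum_jw_{ij}p_j$. In the notation $Y^T\Pi=Q\,[R_{11}\ R_{12}]$, the coefficients of the unselected rows are the entries of $R_{11}^{-1}R_{12}$. As long as some $|w_{ij}|>\tau$, the algorithm replaces $p_j$ by row $i$ and recomputes the coefficients.

By multilinearity of the determinant, replacing $p_j$ by row $i$ multiplies the $r$-dimensional volume of the basis by $|w_{ij}|$. Each swap thus increases the volume, no basis occurs twice, and the algorithm stops. At that point all $|w_{ij}|\le\tau$, which gives (4) with $\mu=\tau b$.

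Suppose now that the swaps are greedy, that is, each uses a largest $|w_{ij}|$, as in the maxvol algorithm [4]. Let $p_j$ be the last row to join the basis. Whether it was chosen by column pivoting or by a swap, it maximizes the volume when the other $r-1$ rows are held fixed. For this $j$, the final coefficients therefore satisfy $|w_{ij}|\le1$ for all $i$. Hence (4) holds with $\mu=1+\tau(b-1)$.

## Appendix B

We show that the condition on the swaps in (3) cannot be omitted. For $\tau=2$, $b\ge9$ and every $N$, we construct a nonsingular matrix and a permitted run of LU_PRRP with $g_W>(1+2b)^N$. We keep $K$, $D$ and $T$ from Section 3.2.

Put

$$
z=\tfrac13(-1,1,\dots,1),\qquad y=z-k_2-\dots-k_b=\sum_{j=1}^b\alpha_jk_j.
$$

At $\theta=1$ we have $y=\frac13(2,1,\dots,1,-2)$ and $\alpha_j=y_j+\dots+y_b$. This gives $\alpha_1=(b-2)/3$ and $\alpha_j=(b-j-2)/3$ for $j\ge2$. By continuity we can fix $\theta<1$ such that

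$$
\|y\|<1,\qquad\alpha_1>2,\qquad|\alpha_j|<\alpha_1\ \ (j\ge2),\qquad(1+\theta)^{b-2}>1+2b.
$$

Form an $n\times n$ block lower triangular matrix with last diagonal block $T$. In each of the other block columns:

- the diagonal block has rows $yD,k_2D,\dots,k_bD$;
- row $n$ is $k_1D$;
- all rows in between are $-2zD$.

Fill the last column with ones and call the result $A$. For small $\delta$ we have $\|A\|=1$.

In each of the first $N-1$ panels, column pivoting selects the rows of $KD$, by $(*)$. Since $\alpha_1>2$, the algorithm may replace $k_1D$ by $yD$. In the new basis, the rows $-2zD$ have all coefficients equal to $-2$. The row $k_1D$ has coefficients $1/\alpha_1$ and $-\alpha_j/\alpha_1$, all of modulus less than $1$. The swaps therefore stop, with the diagonal block as the pivot block.

Each update changes only the last column, and multiplies its remaining entries, except the one in row $n$, by $1+2b$. The first $b-1$ columns of the last active matrix are those of $T$, and they determine the pivot order of GEPP. The last entry of its pivot row $b-1$ becomes

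$$
(1+\theta)^{b-2}(1+2b)^{N-1}>(1+2b)^N.
$$

Finally, $a_{nn}$ affects neither this entry nor any pivot but the last, and the last pivot is an affine function of $a_{nn}$ with slope $1$. If that pivot vanishes, we replace $a_{nn}=1$ by $0$, which makes $A$ nonsingular.
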